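# A SHARP SAMPLE SIZE THRESHOLD FOR GRADIENT SAMPLING NEAR A SOLUTION OF ROBUST LOW-RANK APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient sampling method of Hosseini and Uschmajew draws $d+1$ gradients per iteration from a tangent space of dimension $d$. In this paper, it is shown that this choice can lead to exponential running time on their model problem, low-rank approximation in the entrywise $\ell_1$ norm, and that the critical sample size is $2d$. The data consist of sparse outliers and a suitably scaled matrix of growing but relatively small rank with evenly spread singular vectors. The method is started near this matrix. With $\alpha d$ samples and $\alpha<2$, it neither stops nor reduces its sampling radius for $e^{cd}$ iterations, with overwhelming probability. The level at which its stationarity measure stagnates is given by Gardner's perceptron margin. For $\alpha>2$, a random nearby starting point, and a further condition on the outliers, fixed tolerances are met after $O(\sqrt{MN})$ iterations for $M\times N$ matrices.

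## 1. Introduction

This paper is concerned with the number of gradients that a gradient sampling (GS) method needs per iteration in order to recognize a solution in reasonable time. We consider the robust low-rank approximation problem

$$\min_{X\in\mathcal M_{\le r}} f(X),\qquad f(X):=\|A-X\|_1=\sum_{i,j}|A_{ij}-X_{ij}|,\tag{1.1}$$

where $\mathcal M_{\le r}$ is the variety of real $M\times N$ matrices of rank at most $r$. Its dimension is $d=(M+N-r)r$.

Hosseini and Uschmajew [11] extended the GS method of Burke, Lewis and Overton [4] and Kiwiel [12] to algebraic varieties, with (1.1) as their test problem. Their method evaluates $\nabla f$ at the iterate and at $m$ random points of a ball in the tangent plane. It projects these gradients to the tangent space and computes the shortest vector $w$ in their convex hull. The sampling radius is reduced, or the method stops, only if $w$ is short. Their analysis takes $m=d+1$, a number that comes from Carathéodory's theorem, and gives no iteration bound. In their experiments the radius was never reduced and $\|w\|$ stagnated, whereas reductions did occur with $3(d+1)$ samples [11, Sec. 4.1.4].

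We show that a phase transition separates these two sample sizes. Let $A=L+S$, where $L$ has rank $r$ and $S$ is sparse, and let $m/d\to\alpha$. Our assumptions are stated in Sec. 3.1. They require evenly spread singular vectors, $1\ll r\ll\min(M,N)$, a fraction $o(1/r)$ of outliers in every row and column, and $\sigma_r(L)\gg\sqrt d$. We prove the following.

(i) Let $\alpha<2$. At every differentiable point of $\mathcal M_{\le r}$ within distance one of $L$, and for every sampling radius below one,
$$\|w\|\ge(\kappa_\alpha-o(1))\sqrt{\frac{2MN}{\pi d}}$$
with overwhelming probability. The constant $\kappa_\alpha>0$ is explicit and optimal. From every starting point within distance $O(d^{-1/2})$ of $L$, the first reduction of the radius takes exponentially many iterations (Theorem 3.1).

(ii) Let $\alpha>2$. Suppose that the outliers are not too small and that their signs nearly cancel on the tangent space, which includes the case $S=0$. From a random starting point in such a neighborhood, fixed tolerances are met after $O(\sqrt{MN})$ iterations (Theorem 3.2).

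Hence the analysis in [11] cannot be supplemented by a subexponential iteration bound, even for exact data and a very good starting point. Any constant factor above two in the sample size removes the obstruction in the setting of (ii), and no factor below two does.

We are not aware of an earlier result that locates such a threshold for the running time of a GS method; see [3] for a survey. Helou, Santos and Simões [10] obtain local linear decrease in those iterations whose samples are good in a certain sense. Methods that select gradients adaptively are not subject to our lower bound [6], and some have dimension-free complexity [7]. The oracle lower bounds of Kornowski [13] for Goldstein stationarity are polynomial. The exponential bounds of Kornowski and Shamir [14] concern a stronger notion of stationarity. Both use specially constructed functions.

The number $2d$ is familiar in geometric probability. By Wendel's theorem [20], it is the threshold for the convex hull of independent symmetric vectors in general position to contain the origin. For Gaussian vectors, the distance of the hull from the origin was found by Gardner [8], with proofs in [16, 17]. Related problems with a distinguished direction are treated in [5], and universality results in [15, 19]. These results do not directly apply here. The sampled gradients have a discrete, asymmetric distribution with dependent coordinates, and it changes with the iterate. The hull also contains the gradient at the iterate, which is not a fresh random vector. Moreover, (i) needs exponentially small probabilities, and (ii) needs the direction of $w$ and control of the whole trajectory.

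**Outline.** Section 2 collects the probabilistic tools. Section 3 contains the assumptions, the algorithm, and the two theorems with their proofs. Examples and the relation to the experiments in [11] are discussed in Section 4.

## 2. Prerequisites

We identify $\mathbb R^{M\times N}$ with $\mathbb R^n$, $n=MN$, and usually label entries by a single index. The Euclidean (Frobenius) norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and $P_I$ is the coordinate projection on an index set $I$. The letters $Z,Z_1,Z_2$ denote independent standard normal variables. We put

$$\tau:=\sqrt{n/d},\qquad \omega:=\mathbb E|Z|=\sqrt{2/\pi}.$$

**2.1. Asymptotic conventions.** All statements concern sequences of problems with $d\to\infty$. The constants $c,C>0$ do not depend on $d$ and may change from line to line.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cd}$ for large $d$. We write $Y=o_e(1)$ if, for every fixed $\eta>0$, we have $|Y|\le\eta$ w.o.p. For vectors this refers to the norm. By Gaussian concentration, an $O(d^{-1/2})$-Lipschitz function of a standard Gaussian vector differs from its mean by $o_e(1)$.

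To prove that an event holds w.o.p. uniformly in some parameters, it suffices to show that every sequence of parameters has a subsequence along which it holds w.o.p. Indeed, if uniformity failed, the failure probability would be $e^{-o(d)}$ along some sequence.

A variable $Y$ is *$a^2$-subgaussian* if $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{a^2t^2/2}$ for all $t\in\mathbb R$.

**2.2. Balanced subspaces.** A sequence of $d$-dimensional subspaces $T\subseteq\mathbb R^n$ with orthogonal projections $P$ is called *balanced* if

$$\tau\to\infty\qquad\text{and}\qquad \nu:=\max_{j,k}|\tau^2P_{jk}-\delta_{jk}|\to0 .$$

Estimating row sums, we obtain for every index set $I$

$$\|P_IP\|_{\rm op}^2=\|P_IPP_I\|_{\rm op}\le\frac{1+\nu|I|}{\tau^2}.\tag{2.1}$$

Let $z$ be a standard Gaussian vector in $T$ and $\xi:=\tau z$. The entries of $\xi$ have variances $\varsigma_j^2\in[1-\nu,1+\nu]$. They are dependent, but sums of functions of them concentrate as if there were $d$ independent terms.

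**Lemma 2.1.** *Let $T$ be balanced, let $\varphi_j(\xi_j)$ be $a_j^2$-subgaussian, and put $W=\sum_j\varphi_j(\xi_j)$. For large $d$, the variable $W$ is $2\tau^2\sum_ja_j^2$-subgaussian, and*
$$\operatorname{Var}W\le2\tau^2\sum_j\operatorname{Var}\varphi_j(\xi_j).$$
*In particular, if $a_j\le C$ for all $j$, then $(W-\mathbb EW)/n=o_e(1)$.*

*Proof.* Let $\theta_j$ be the normalized $j$th column of $P$. Then $\sum_jP_{jj}\theta_j\theta_j^T$ is the identity on $T$. For such a decomposition of the identity, the geometric Brascamp–Lieb inequality of Ball [2], written for Gaussian measure, states that
$$\mathbb E\prod_jF_j(\langle\theta_j,z\rangle)^{P_{jj}}\le\prod_j(\mathbb EF_j(Z))^{P_{jj}}$$
for all measurable $F_j\ge0$. Assuming the $\varphi_j(\xi_j)$ centered, we get
$$\log\mathbb Ee^{tW}\le\sum_jP_{jj}\log\mathbb Ee^{t\varphi_j(\xi_j)/P_{jj}}.$$
Since $1/P_{jj}\le2\tau^2$, the first claim follows. The second follows by comparing terms of order $t^2$ as $t\to0$. The last uses $n/\tau^2=d$. □

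For $H\in\mathbb R^n$, let $\Delta(H)$ be the Wasserstein distance $W_1$ between the empirical distribution of the $n$ numbers $\sqrt nH_j$ and the normal law $\mathcal N(0,\|H\|^2)$. The definition gives

$$\Delta(aH)=|a|\Delta(H),\qquad|\Delta(H)-\Delta(H')|\le2\|H-H'\|,\qquad\Big|\frac{\|H\|_1}{\sqrt n}-\omega\|H\|\Big|\le\Delta(H).\tag{2.2}$$

**Lemma 2.2.** *Let $T$ be balanced, let $H\in\mathbb R^n$ be a deterministic unit vector, and let $\zeta$ be uniform on the unit sphere of $T$ or of a hyperplane in $T$. Then, uniformly in $a,b\in\mathbb R$,*
$$\Delta(aH+b\zeta)\le|a|\Delta(H)+(|a|+|b|)\,o_e(1).$$

*Proof.* By (2.2) and a finite net, it suffices to treat fixed $a,b$ with $|a|+|b|=1$. We may couple $\zeta$ and $z$ so that $\zeta=z/\sqrt d+o_e(1)$. Also, $\|aH+b\zeta\|^2=a^2+b^2+o_e(1)$.

Let $F$ be the empirical distribution function of the numbers $a\sqrt nH_j+b\xi_j$, and let $\bar F=\mathbb EF$. Convolution does not increase $W_1$, so $\bar F$ is within distance $|a|\Delta(H)+\nu$ of $\mathcal N(0,a^2+b^2)$. Lemma 2.1 gives $\operatorname{Var}F(x)\le1/d$. Since $\bar F$ has bounded second moment,
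$$\mathbb EW_1(F,\bar F)=\int\mathbb E|F(x)-\bar F(x)|\,dx\le\int\min(d^{-1/2},Cx^{-2})\,dx\to0 .$$
Finally, $W_1(F,\bar F)$ is a $d^{-1/2}$-Lipschitz function of $z$, so it is $o_e(1)$. □

**2.3. Convex hulls of nearly Gaussian vectors.** Let $m/d\to\alpha\in(0,\infty)$. We call random vectors $e_1,\dots,e_m$ *negligible* if
$$d^{-1/2}\max_{\|\lambda\|=1}\Big\|\sum_i\lambda_ie_i\Big\|=o_e(1).$$
The proof of the next lemma splits $\lambda$ into large and small coefficients, a standard device for random matrices; cf. [1].

**Lemma 2.3.** *Let $e_1,\dots,e_m$ be independent copies of a vector $e$ in a Euclidean space of dimension at most $d$. Assume that $\langle e,v\rangle$ is $C_0$-subgaussian and $\mathbb E|\langle e,v\rangle|\to0$, uniformly over unit vectors $v$. Assume also that $\|e\|/\sqrt d=o_e(1)$. Then $e_1,\dots,e_m$ are negligible.*

*Proof.* Since $\|\mathbb Ee\|\to0$, we may assume that $e$ is centered. Fix $\eta>0$. The event $\mathcal E=\{\max_i\|e_i\|\le\eta\sqrt d\}$ holds w.o.p.

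Fix a unit vector $\lambda$ and put $Y_k=\sum_{i\le k}\lambda_ie_i$. Then
$$\|Y_k\|^2=\sum_{i\le k}\lambda_i^2\|e_i\|^2+2\sum_{i\le k}\lambda_i\langle e_i,Y_{i-1}\rangle .$$
Stop the martingale on the right when $\|Y_k\|$ first exceeds $2\eta\sqrt d$. Its final value is $16C_0\eta^2d$-subgaussian. If stopping occurs and $\mathcal E$ holds, this value is at least $3\eta^2d$. Hence
$$\mathbb P\big(\mathcal E,\ \|Y_m\|>2\eta\sqrt d\big)\le e^{-\eta^2d/(4C_0)}.$$
Choose $a>0$ so small that $\binom m{\lfloor ad\rfloor}5^{ad}\le e^{\eta^2d/(8C_0)}$. A union bound over $\frac12$-nets of coordinate spheres shows that, w.o.p.,
$$\Big\|\sum_i\lambda_ie_i\Big\|\le4\eta\sqrt d\quad\text{whenever }\|\lambda\|\le1,\ |\operatorname{supp}\lambda|\le ad.\tag{2.3}$$

Now let $\|\lambda\|_\infty\le(ad)^{-1/2}$ and $\|v\|=1$. By uniform integrability, $\mathbb Ee^{t\langle e,v\rangle}\to1$ uniformly in $v$ and in bounded $t$. Thus, for every fixed $B$,
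$$\mathbb P\Big(\sum_i\lambda_i\langle e_i,v\rangle>\eta\sqrt d\Big)\le e^{-B\eta d}\prod_i\mathbb Ee^{B\sqrt d\lambda_i\langle e,v\rangle}\le e^{-B\eta d+o(d)}.\tag{2.4}$$

Take $\frac14$-nets of the unit spheres for $\lambda$ and $v$, giving at most $9^{m+d}$ pairs. In each $\lambda$ of the net, apply (2.3) to the entries of modulus above $(ad)^{-1/2}$, and (2.4) with large $B$ to the others. The bilinear form is then at most $5\eta\sqrt d$ on the nets w.o.p., and hence at most $10\eta\sqrt d$ on the spheres. □

Consider now vectors $a_i=\mu+z_i+e_i\in\mathbb R^d$. Here the $z_i$ are independent standard Gaussian, the $e_i$ are negligible and may depend on the $z_i$, and $\mu$ is deterministic with $\|\mu\|\to\rho<\infty$. Write $\mu=\|\mu\|u$ with a unit vector $u$.

On the half disc $\mathcal D=\{s\in\mathbb R^2:\|s\|\le1,\ s_2\ge0\}$ and for $k\ge0$, define
$$\Psi(s,k):=\sqrt\alpha\,\big\|(k-s_1(\rho+Z_1)-s_2Z_2)_+\big\|_{L^2}-s_2,\qquad\kappa:=\max\Big\{k\ge0:\min_{s\in\mathcal D}\Psi(s,k)\le0\Big\}.$$
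The function $\Psi$ is convex and positively homogeneous in $(s,k)$, and strictly increasing in $k$. The triangle inequality gives

$$\Psi(s,k)\ge\Psi(s,0)\ge\big(\sqrt{\alpha/2}-1\big)\|s\|-\sqrt\alpha\,\rho\,(s_1)_+.\tag{2.5}$$

Moreover, $\Psi(s,0)>0$ if $s_2=0\ne s_1$. Consequently,

$$\alpha>2,\quad s\neq0,\quad\Psi(s,0)\le0\quad\Longrightarrow\quad\rho,\ s_1,\ s_2>0.\tag{2.6}$$

For $\rho=0$ and $\alpha<2$, the maximum defining $\kappa$ is attained at $s=(0,1)$. Then $\kappa$ is Gardner's margin $\kappa_\alpha>0$, the solution of

$$\alpha\,\mathbb E(\kappa_\alpha-Z)_+^2=1.\tag{2.7}$$

**Lemma 2.4.** *Let $w$ be the shortest vector in $\operatorname{conv}\{a_1,\dots,a_m\}$.*

(i) *If $\Psi(s,k)<0$ for some $s\in\mathcal D$, then w.o.p.*
$$\Big\|\sum_i\lambda_ia_i\Big\|\ge k\sum_i\lambda_i+c\sqrt d\,\|\lambda\|\quad\text{for all }\lambda\ge0.$$

(ii) $\|w\|=\kappa+o_e(1)$.

(iii) *Let $\alpha>2$. At most one unit vector $s\in\mathcal D$ satisfies $\Psi(s,\kappa)\le0$. If there is none, then $w=0$ w.o.p. If there is one, then on an enlarged probability space there is a vector $\zeta$, uniform on the unit sphere of $u^\perp$, such that*
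$$w/\|w\|=s_1u+s_2\zeta+o_e(1)\quad\text{on the event }w\ne0 .$$

*Proof.* We follow Stojnic's approach [17] through Gordon's inequality [9], in the form given in [18, Theorem II.1(i)]. Let $\Gamma$ be a standard Gaussian matrix and $z',z''$ independent standard Gaussian vectors. For $x,v$ ranging over compact sets, continuous $\psi$, and $b\in\mathbb R$,
$$\mathbb P\Big(\min_x\max_v\,\langle x,\Gamma v\rangle+\psi(x,v)<b\Big)\le2\,\mathbb P\Big(\min_x\max_v\,\|x\|\langle z',v\rangle+\|v\|\langle z'',x\rangle+\psi(x,v)\le b\Big).$$
We apply it conditionally on $Y=(\langle\mu+z_i,u\rangle)_i$. The rows of $\Gamma$ are the components of the $z_i$ in $u^\perp$. For $z'\in u^\perp$ and $z''\in\mathbb R^m$, the law of large numbers and Gaussian concentration give

$$d^{-1/2}\big(\|(k\mathbf 1-s_1Y\pm s_2z'')_+\|-s_2\|z'\|\big)=\Psi(s,k)+o_e(1).\tag{2.8}$$

(i) We have $\|\sum_i\lambda_i(\mu+z_i)\|\ge s_1\langle\lambda,Y\rangle+s_2\|\Gamma^T\lambda\|$. Gordon's inequality and (2.8) show that
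$$\min_{\lambda\ge0,\,\|\lambda\|=1}\ \max_{\|v\|=s_2}\ \langle\lambda,\Gamma v+s_1Y-k\mathbf 1\rangle\ge\sqrt d\,(-\Psi(s,k)-o_e(1)).$$
As the $e_i$ are negligible, (i) follows.

(ii) For $\|v\|\le1$ put
$$V_k(v)=d^{-1/2}\big\|\big((k-\langle\mu+z_i,v\rangle)_+\big)_i\big\|,\qquad s(v)=\big(\langle v,u\rangle,\|v-\langle v,u\rangle u\|\big).$$
The norm of the positive part of a vector is its largest inner product with a $\lambda\ge0$, $\|\lambda\|\le1$. For fixed $s$, Gordon's inequality, applied to $\Gamma^T$, and (2.8) therefore give $\min_{s(v)=s}V_k(v)\ge\Psi(s,k)-o_e(1)$. The function $V_k$ is $C$-Lipschitz w.o.p., so a finite net in $\mathcal D$ yields

$$V_k(v)\ge\Psi(s(v),k)-o_e(1)\quad\text{uniformly for }\|v\|\le1.\tag{2.9}$$

If $w\neq 0$, then $\hat w=w/\|w\|$ satisfies $\langle a_i,\hat w\rangle\ge\|w\|$ for all $i$. Thus $\|w\|\ge k>\kappa$ would imply $V_k(\hat w)=o_e(1)$. This is excluded w.o.p. by (2.9), since $\min_{\mathcal D}\Psi(\cdot,k)>0$. The lower bound follows from (i).

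(iii) Let $\mathcal Q=\{s\in\mathcal D:\Psi(s,\kappa)\le0\}$. If $\kappa>0$, homogeneity and maximality of $\kappa$ force the convex set $\mathcal Q$ to lie on the unit circle, so it is a single point. If $\kappa=0$, then $\Psi(\cdot,0)\ge0$. The function $x\mapsto\mathbb E(-x(\rho+Z_1)-Z_2)_+^2$ is strictly convex, so $\Psi(\cdot,0)$ vanishes on at most one ray. In either case, $\mathcal Q=\{0\}$, or $\mathcal Q$ contains a unit vector $s$ and lies in the segment $[0,s]$.

On the event $w\ne0$, part (ii) gives $V_\kappa(\hat w)=o_e(1)$. If $\mathcal Q=\{0\}$, this is excluded w.o.p. by (2.9).

Otherwise, let $v^\circ$ minimize $V_\kappa$ on the unit sphere. We select it measurably after applying an independent Haar orthogonal map fixing $u$ to the $z_i$, and then undo this map. Its law is then invariant under such maps. Hence the direction $\zeta$ of its component in $u^\perp$ is uniform; we choose $\zeta$ independently if that component vanishes.

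By minimality and convexity, $V_\kappa=o_e(1)$ at each of $\hat w$, $v^\circ$ and $\bar v=(\hat w+v^\circ)/2$. By (2.9) and compactness, their images under $s(\cdot)$ lie within $o_e(1)$ of $\mathcal Q$. Therefore $s(\hat w)$ and $s(v^\circ)$ equal $s+o_e(1)$. The first coordinate of $s(\bar v)$ is then $s_1+o_e(1)$, and $s_1>0$ by (2.6). So $s(\bar v)=s+o_e(1)$ as well, and $\|\bar v\|=1-o_e(1)$. The parallelogram law gives $\hat w=v^\circ+o_e(1)$. □

## 3. The threshold for gradient sampling

**3.1. Assumptions on the data.** Let $A=L+S$. The matrix $L$ has rank $r$, compact singular value decomposition $U\Sigma V^T$, and smallest positive singular value $\sigma_r(L)$. The support of $S$ is denoted by $\Omega$. Throughout this section we assume the following.

**(A1)** $r/\min(M,N)\to0$, and all entries of $\frac MrUU^T-\mathrm{Id}$ and $\frac NrVV^T-\mathrm{Id}$ tend to zero uniformly.

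**(A2)** Every row and every column of $S$ has at most a fraction $p$ of nonzero entries, where $pr\to0$.

**(A3)** $\sigma_r(L)/\sqrt d\to\infty$.

Assumption (A1) forces $r\to\infty$. Assumption (A3) fixes the scale of the data relative to the first trial step of the line search, which has length one. Where indicated, we add the following condition, in which $\varepsilon_0$ is the initial sampling radius and $P_L$ is the projection on the tangent space at $L$.

**(B)** The nonzero entries of $S$ have modulus at least $\varepsilon_0$, and $\|P_L\operatorname{sign}S\|=o(\tau)$.

**3.2. The algorithm.** For $X$ of rank $r$, let $T(X)$ be the tangent space and $P_X$ its orthogonal projection. Let $R_X(v)$ be a best rank-$r$ approximation of $X+v$ in the Frobenius norm. Let $D$ be the set of $X$ for which $X-A$ has no zero entry. On $D$ we have $\nabla f(X)=\operatorname{sign}(X-A)$.

We study [11, Algorithm 1] with a general sample size $m$. The parameters $\beta,\gamma,\delta_0,\varepsilon_0\in(0,1)$ and $\theta_\varepsilon,\theta_\delta\in(0,1]$ are fixed, and $\delta_{\rm opt},\varepsilon_{\rm opt}\in[0,1)$. All iterates below will have rank $r$.

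> **Algorithm 1.** Given $X_0\in\mathcal M_{\le r}\cap D$, repeat for $\ell=0,1,\dots$
>
> 1. Put $X^0=X_\ell$. Draw $X^1,\dots,X^m$ independently and uniformly from the ball of radius $\varepsilon_\ell$ about $X_\ell$ in $X_\ell+T(X_\ell)$.
> 2. Put $g^i=P_{X_\ell}\nabla f(X^i)$, and let $w_\ell$ be the shortest vector in $\operatorname{conv}\{g^0,\dots,g^m\}$.
> 3. If $\|w_\ell\|\le\delta_{\rm opt}$ and $\varepsilon_\ell\le\varepsilon_{\rm opt}$, stop.
> 4. If $\|w_\ell\|\le\delta_\ell$, keep the iterate and multiply $\varepsilon_\ell,\delta_\ell$ by $\theta_\varepsilon,\theta_\delta$.
> 5. Otherwise keep $\varepsilon_\ell,\delta_\ell$. Take $X_{\ell+1}=R_{X_\ell}(-tw_\ell/\|w_\ell\|)$ with the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ for which $f(X_{\ell+1})<f(X_\ell)-\beta t\|w_\ell\|$. If this point is not in $D$, move it into $\mathcal M_{\le r}\cap D$ by at most $t/d$, preserving the inequality.

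In step 5, [11] permits any perturbation of size at most $2t$. Theorem 3.1 also holds with that freedom. The tangent spaces below are balanced, so the sample points lie in $D$ almost surely.

We call an iteration *successful* if the test in step 3 or step 4 is passed. This requires $\|w_\ell\|<1$, and it is guaranteed if $w_\ell=0$. We write $w(X,\varepsilon)$ for the vector computed in step 2 at a point $X$ with radius $\varepsilon$.

**3.3. Main results.** We begin with the lower bound.

**Theorem 3.1.** *Assume* (A1)–(A3) *and $m/d\to\alpha\in(0,2)$. Let $\kappa_\alpha$ be given by* (2.7), *and fix $\eta\in(0,\kappa_\alpha)$ and $K>0$. There is $c>0$ such that the following holds for large $d$.*

(i) *For all $X\in\mathcal M_{\le r}\cap D$ with $\|X-L\|\le1$ and all $\varepsilon\in(0,1)$,*
$$\mathbb P\big(\|w(X,\varepsilon)\|\le(\kappa_\alpha-\eta)\,\omega\tau\big)\le e^{-2cd}.$$

(ii) *If $\|X_0-L\|\le K/\sqrt d$, then with probability at least $1-e^{-cd}$ none of the first $\lfloor e^{cd}\rfloor$ iterations is successful.*

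*The constant $\kappa_\alpha$ is optimal: if* (B) *holds, $\varepsilon\le\varepsilon_0$ and $\|X-L\|=o(\varepsilon/\sqrt d)$, then $\|w(X,\varepsilon)\|=(\kappa_\alpha+o_e(1))\,\omega\tau$.*

The next theorem shows that the restriction $\alpha<2$ is sharp. Its starting points are among those covered by Theorem 3.1(ii).

**Theorem 3.2.** *Assume* (A1)–(A3), (B) *and $m/d\to\alpha\in(2,\infty)$. Fix $K>0$, and let $X_0=R_L(v_0)$ with $v_0$ uniform in the ball of radius $K\varepsilon_0/\sqrt d$ in $T(L)$. There are $c,C>0$ such that the following holds for large $d$ and every $J\ge1$. Put*
$$B_J:=C\sqrt{MN}\sum_{k=0}^{J-1}\theta_\delta^{-k}.$$
*With probability at least $1-B_Je^{-cd}$, the algorithm stops or completes $J$ successful iterations within $B_J$ iterations, and until then $\|X_\ell-L\|\le C\varepsilon_\ell/\sqrt d$.*

*Remark* 3.3. For fixed positive tolerances and $\theta_\varepsilon,\theta_\delta<1$, a bounded number of successful iterations forces termination. The same problem and starting point then require at least $e^{cd}$ iterations if $\alpha<2$, and $O(\sqrt{MN})$ iterations if $\alpha>2$. For $\theta_\delta=1$ and $\theta_\varepsilon<1$, the bound $B_J$ is linear in $J$ while the error bound decreases geometrically. Since discarding samples cannot shorten $w$, the exponential lower bound holds whenever $\limsup m/d<2$.

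The proofs use the geometry of the variety through the following lemma. Part (iii) shows in particular that $L$ is a strict local minimizer of (1.1).

**Lemma 3.4.** *Let $X\in\mathcal M_{\le r}$ and $H=X-L$ with $\|H\|\le5$. For large $d$, the matrix $X$ has rank $r$, and the following holds uniformly in $X$.*

(i) *$T(X)$ is balanced, $\|P_X-P_L\|_{\rm op}=o(d^{-1/2})$, and $\|P_\Omega P_X\|_{\rm op}=o(1)$.*

(ii) *$\|H-P_XH\|\le o(d^{-1/2})\|H\|$ and $\tau\|H\|\le o(1)\|H\|_1$.*

(iii) *$\|H-P_XH\|_1+\|P_\Omega H\|_1\le o(1)\|H\|_1$ and $f(X)-f(L)=(1+o(1))\|H\|_1$.*

(iv) *$\|R_X(v)-X-v\|\le o(1)\|v\|$ for $v\in T(X)$ with $\|v\|\le1$.*

*Proof.* Put $\sigma=\sigma_r(L)$. Then $\sigma_r(X)\ge\sigma-5$, so $X$ has rank $r$. Let $\Pi=UU^T$ and $\Pi'=VV^T$. In double indices,
$$(P_L)_{(i,j),(k,l)}=\Pi_{ik}\delta_{jl}+\delta_{ik}\Pi'_{jl}-\Pi_{ik}\Pi'_{jl}.\tag{3.1}$$
Since $\tau^{-2}=\frac rM+\frac rN-\frac{r^2}{MN}\ge\max(\frac rM,\frac rN)$, assumption (A1) shows that $T(L)$ is balanced.

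The columns of $\Pi$ and $\Pi'$ have norms at most $\sqrt{2r/M}$ and $\sqrt{2r/N}$. The indicator matrix of $\Omega$ has operator norm at most $p\sqrt{MN}$. Summing the moduli in (3.1) over $(i,j)\in\Omega$ therefore gives
$$\|P_\Omega P_L\|_{\ell_1\to\ell_1}\le2\sqrt{2pr}+2pr=o(1).\tag{3.2}$$
This also bounds $\|P_\Omega P_LP_\Omega\|_{\rm op}=\|P_\Omega P_L\|^2_{\rm op}$.

(i) Let $Q,Q'$ project on the orthogonal complements of the column and row spaces of $X$. From $QL=-QH$ we get $\|QU\|_{\rm op}\le\|H\|/\sigma$. Hence the column space projections of $X$ and $L$ differ by at most $\|H\|/\sigma$, and likewise for the row spaces. It follows that
$$\|P_X-P_L\|_{\rm op}\le2\|H\|/\sigma=o(d^{-1/2}).$$
This is $o(1/\tau)$, because $d^2\ge n$. The entries of a projection are inner products of its columns, and the columns of $P_L$ have norm $O(1/\tau)$. So the entries of $P_X-P_L$ are $o(\tau^{-2})$, which proves (i).

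(ii) With the pseudoinverse $L^+$,
$$H-P_XH=-QLQ'=-QLL^+LQ'=-QHL^+HQ'.$$
The norm of this matrix is at most $\|H\|^2/\sigma$, which gives the first claim. For the second, let $H\ne0$, fix $\eta>0$, and put $I=\{j:|H_j|>\eta\|H\|/\tau\}$. Then $|I|\le\tau^2/\eta^2$, so (2.1) and the first claim give $\|P_IH\|=o(\|H\|)$. Hence $\frac12\|H\|^2\le\eta\|H\|\|H\|_1/\tau$ for large $d$, and $\eta$ was arbitrary.

(iii) By (i) and (ii), both $H-P_XH$ and $H-P_LH$ have $\ell_1$ norm at most $\sqrt n\,o(d^{-1/2})\|H\|\le o(1)\|H\|_1$. Now use (3.2) and the inequality
$$|f(L+Y)-f(L)-\|Y\|_1|\le2\|P_\Omega Y\|_1,\tag{3.3}$$
which holds for every matrix $Y$.

(iv) Write $X=\tilde U\tilde\Sigma\tilde V^T$ and $v=\tilde UG^T+F\tilde V^T$ with $\tilde U^TF=0$. The matrix
$$(\tilde U+F\tilde\Sigma^{-1})(\tilde\Sigma\tilde V^T+G^T)=X+v+F\tilde\Sigma^{-1}G^T$$
has rank at most $r$. Thus the distance from $X+v$ to $\mathcal M_{\le r}$ is at most $\|v\|^2/(\sigma-5)$. □

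We next show that the projected sign vectors in step 2 are nearly Gaussian. For given $X$ and $\varepsilon$ we write $T=T(X)$, $P=P_X$, and
$$H=X-L,\qquad h=\frac{\sqrt n}\varepsilon H,\qquad y=\frac{\sqrt n}\varepsilon(X-A),\qquad b_j=\mathbb E\operatorname{sign}(y_j+\xi_j),\qquad\mu=\frac{Pb}{\omega\tau}.$$

**Proposition 3.5.** *Let $\|H\|\le1$ and $\|h\|_1=o(n)$. The sampled gradients can be realized as*
$$g^i=\omega\tau(\mu+z_i+e_i),\qquad i=1,\dots,m,$$
*where the pairs $(z_i,e_i)$ in $T\times T$ are independent and identically distributed, $z_i$ is standard Gaussian, and the following holds.*

(i) *$\mathbb P(|\langle e_i,v\rangle|>x)\le Ce^{-cx^2}$ for all unit $v\in T$ and all $x>0$.*

(ii) *There is a deterministic subspace $T'\subseteq T$ of dimension $(1-o(1))d$ such that the projections of the $e_i$ on $T'$ are negligible.*

(iii) *If* (B) *holds, $\varepsilon\le\varepsilon_0$ and $\|H\|=O(\varepsilon/\sqrt d)$, then one can take $T'=T$, and $\mu=\sqrt dH/\varepsilon+o(1)$.*

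In the situation of (iii) we have $\|h\|=O(\tau)$, so the hypothesis $\|h\|_1=o(n)$ is automatic.

*Proof.* Let $\vartheta$ be uniform on $(0,1)$ and independent of $z$, and put $q=\|z\|/(\sqrt d\,\vartheta^{1/d})$. Then $z/(q\sqrt d)$ is uniform in the unit ball of $T$, and the gradient at the corresponding sample point is
$$\operatorname{sign}(qy+\xi).\tag{3.4}$$
Concentration of $\|z\|$ and the identity $\mathbb P(\vartheta^{-1/d}>1+a)=(1+a)^{-d}$ give
$$\mathbb P(|q-1|>x/\sqrt d)\le Ce^{-cx^2}\quad\text{for }0\le x\le\sqrt d/2.\tag{3.5}$$
The asserted representation holds with $\omega\tau e=P(e'+e''+e''')$, where
$$e'=\operatorname{sign}\xi-\omega\xi,\qquad e''=\operatorname{sign}(y+\xi)-\operatorname{sign}\xi-b,\qquad e'''=\operatorname{sign}(qy+\xi)-\operatorname{sign}(y+\xi).$$
Put $\chi_j=\min(|y_j|,1)$ and $Q(v)=\sum_j\chi_jv_j^2$. Note that $\sum_j\chi_j\le\|h\|_1+|\Omega|=o(n)$.

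*One-dimensional marginals.* Let $v\in T$ be a unit vector. By Lemma 2.1, the centered variables $\langle e',v\rangle$ and $\langle e'',v\rangle$ are $C\tau^2$-subgaussian.

Let $c_{jk}$ be the correlation of $\xi_j$ and $\xi_k$. By the arcsine formula, the variables $\operatorname{sign}\xi_j-\omega\xi_j/\varsigma_j$ have covariances $\omega^2(\arcsin c_{jk}-c_{jk})$, of modulus at most $|c_{jk}|^3$. We have $|c_{jk}|\le2\nu$ for $j\ne k$, and $\sum_kc_{jk}^2\le C\tau^2$ because $P^2=P$. So the absolute row sums of this covariance matrix are at most $1+C\nu\tau^2$. The remaining terms $\omega(\varsigma_j^{-1}-1)\xi_j$ have a covariance matrix of norm $O(\nu^2\tau^2)$. Hence
$$\|\operatorname{Cov}e'\|_{\rm op}=o(\tau^2).\tag{3.6}$$

The signs of $y_j+\xi_j$ and $\xi_j$ differ with probability at most $C\chi_j$. Lemma 2.1 therefore gives $\operatorname{Var}\langle e'',v\rangle\le C\tau^2Q(v)$.

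If $|q-1|\le x/\sqrt d\le\frac12$, then
$$|\langle e''',v\rangle|\le W_x:=2\sum_j|v_j|\,\mathbf 1\big\{|y_j+\xi_j|\le x|y_j|/\sqrt d\big\}.$$
The $j$th event has probability at most $Cx\chi_j/\sqrt d$, by the decay of the normal density. Thus $\mathbb EW_x\le Cx(\sum_j\chi_j/d)^{1/2}=x\,o(\tau)$. Moreover, $W_x$ is $C\tau^2$-subgaussian by Lemma 2.1. Together with (3.5) and the trivial bound $|\langle e''',v\rangle|\le2\tau\sqrt d$, this shows that $\langle e''',v\rangle/\tau$ has uniformly Gaussian tails. Markov's inequality for $W_x$, with $x$ fixed but arbitrarily large, shows that it tends to zero in probability, uniformly in $v$.

We have proved (i), and also
$$\mathbb E|\langle e,v\rangle|\le C\sqrt{Q(v)}+o(1).\tag{3.7}$$

*The norm of $e$.* If $q\le2$, then
$$\|e''+e'''\|\le\|b\|+2\,\big|\{j:|\xi_j|\le2|y_j|\}\big|^{1/2}.$$
Both $\|b\|^2$ and the expected cardinality are at most $C\sum_j\chi_j$. By Lemma 2.1, $\|e''+e'''\|=\sqrt n\,o_e(1)$.

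By (3.6), $\mathbb E\|Pe'\|^2=o(n)$. To obtain concentration, fix $a>0$ and let $\psi(x)=\max(-1,\min(1,x/a))$. Then $\|\operatorname{sign}\xi-\psi(\xi)\|^2$ is bounded by the number of $j$ with $|\xi_j|\le a$. This number has mean at most $an$ and is at most $2an$ w.o.p. The function $z\mapsto\|P(\psi(\xi)-\omega\xi)\|/\sqrt n$ is $O(d^{-1/2})$-Lipschitz and has mean at most $\sqrt a+o(1)$. Hence $\|Pe'\|\le3\sqrt{an}$ w.o.p. Since $a$ was arbitrary, $\|e\|/\sqrt d=o_e(1)$.

*Proof of* (ii). The trace of $Q$ on $T$ is $\sum_j\chi_jP_{jj}=o(d)$. Removing $o(d)$ eigenvectors leaves a subspace $T'$ on whose unit sphere $Q=o(1)$. Now apply (3.7) and Lemma 2.3.

*Proof of* (iii). For fixed $\eta>0$, the set $I=\{j:|h_j|>\eta\}$ has $O(\tau^2)$ elements. By (2.1) and Lemma 3.4(i),
$$Q(v)\le\eta+\|P_IP\|_{\rm op}^2+\|P_\Omega P\|_{\rm op}^2=\eta+o(1)$$
on the whole unit sphere of $T$. So $T'=T$ is admissible.

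For $j\notin\Omega$ we have $y_j=h_j$ and $|b_j-\omega h_j|\le C|h_j|(\nu+\chi_j)$. For $j\in\Omega$, condition (B) gives $-y_j\operatorname{sign}S_j\ge\sqrt n/2$. Then $\chi_j=1$ and $|b_j+\operatorname{sign}S_j|\le1/n$. Consequently, for unit $v\in T$,
$$|\langle b-\omega h+\operatorname{sign}S,v\rangle|\le C\|h\|\big(\nu+\sqrt{Q(v)}\big)+1=o(\tau).$$
By (B) and Lemma 3.4(i), $\|P\operatorname{sign}S\|=o(\tau)$. Therefore $\mu=Ph/\tau+o(1)$, and Lemma 3.4(ii) completes the proof. □

*Proof of Theorem 3.1.* (i) Put $\Lambda=\|H\|_1/\|H\|$ and $v=PH/\|H\|$; note that $H\neq0$ because $X\in D$. Then $\|v\|\le1$, and $\Lambda/\tau\to\infty$ by Lemma 3.4(ii). By Lemma 3.4(iii), uniformly for $x\in[-1,1]^n$,
$$\langle Px,v\rangle=\frac1{\|H\|}\sum_{j\notin\Omega}x_jH_j+o(\Lambda).\tag{3.8}$$
In particular, $\langle g^0,v\rangle=(1-o(1))\Lambda$. After passing to a subsequence, we are in one of two cases.

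First, assume $\|h\|_1\ge\theta n$ with a fixed $\theta>0$. If $q\ge\frac12$ in (3.4), then by monotonicity in $q$,
$$\sum_jh_j\operatorname{sign}(qh_j+\xi_j)\ge W:=\sum_jh_j\operatorname{sign}(h_j/2+\xi_j).$$
The entries with $|h_j|\ge\theta/2$ carry at least half of $\|h\|_1$. Therefore
$$\mathbb EW\ge c\sum_j|h_j|\min(|h_j|,1)\ge c\|h\|_1,$$
with a constant depending on $\theta$. The $j$th term of $W$ lies between $|h_j|-4|\xi_j|$ and $|h_j|$, so it is $C$-subgaussian. Lemma 2.1 gives $W\ge\frac12\mathbb EW$ w.o.p. The entries in $\Omega$ contribute only $o(\|h\|_1)$ to these sums. By (3.8) and a union bound, $\langle g^i,v\rangle\ge c\Lambda$ for all $i=0,\dots,m$ w.o.p. Hence $\|w\|\ge c\Lambda$, which is more than required.

Second, assume $\|h\|_1=o(n)$. Write $w=\sum_{i=0}^m\lambda_ig^i$ as a convex combination, and put $\lambda=(\lambda_1,\dots,\lambda_m)$. We project on the subspace of $T'$ orthogonal to $\mu$ and $g^0$, which is deterministic and has dimension $(1-o(1))d$. Apply Proposition 3.5(ii), and Lemma 2.4(i) with $\rho=0$, $s=(0,1)$ and $k=\kappa_\alpha-\eta/2$. W.o.p.,
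$$\|w\|\ge\omega\tau\big(k(1-\lambda_0)+c\sqrt d\,\|\lambda\|\big).\tag{3.9}$$

It remains to control the weight $\lambda_0$ of the gradient at the iterate. Since $b_jH_j\ge0$ for $j\notin\Omega$, (3.8) gives $\langle Pb,v\rangle\ge-o(\Lambda)$. By Proposition 3.5(i) and independence, $\sum_i\langle z_i+e_i,v\rangle^2\le Cd$ w.o.p. Hence
$$\|w\|\ge\langle w,v\rangle\ge\lambda_0\Lambda-o(\Lambda)-C\tau\sqrt d\,\|\lambda\|.$$
Using (3.9) for the last term, we obtain $\lambda_0\le C\|w\|/\Lambda+o(1)$. Thus $\|w\|\le\kappa_\alpha\omega\tau$ implies $\lambda_0=o(1)$, and then (3.9) gives $\|w\|>(\kappa_\alpha-\eta)\omega\tau$. This proves (i).

(ii) We claim that all iterates stay within distance one of $L$. By monotonicity,
$$f(X_\ell)-f(L)\le\|X_0-L\|_1\le K\tau .$$
A step has length at most four. So $\|X_\ell-L\|\le1$ implies $\|X_{\ell+1}-L\|\le5$. Lemma 3.4(iii) then gives $\|X_{\ell+1}-L\|_1\le2K\tau$, and Lemma 3.4(ii) gives $\|X_{\ell+1}-L\|=o(1)$. The claim follows by induction.

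Since $\tau\to\infty$, part (i) bounds the conditional probability of success in each iteration by $e^{-2cd}$. A union bound proves (ii).

For the final assertion, Proposition 3.5(iii) gives $\mu\to0$. By Lemma 2.4(ii), the hull of $g^1,\dots,g^m$ already contains a vector of length $(\kappa_\alpha+o_e(1))\omega\tau$. The matching lower bound is (i). □

For Theorem 3.2 we must show that the line search is not obstructed by the kinks of $f$. By (2.2), the $\ell_1$ norm is nearly a multiple of the Euclidean norm on matrices for which $\Delta$ is small. The key point is that the random part of the search direction preserves this property from one iteration to the next.

**Proposition 3.6.** *Assume* (B) *and $m/d\to\alpha\in(2,\infty)$. There are $0<\rho_1<\rho_2$, depending only on $\alpha$, such that for every $\bar\rho\ge\rho_2$ there are $c_1>0$ and $\eta_0\in(0,\frac1{16}]$ with the following property. Let $X\in\mathcal M_{\le r}\cap D$, $H=X-L$ and $\varepsilon\le\varepsilon_0$ satisfy*
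$$\varrho:=\sqrt d\,\|H\|/\varepsilon\le\bar\rho,\qquad\Delta(H)\le\eta_0\|H\|.$$
*Then w.o.p., uniformly in $X$ and $\varepsilon$, the vector $w=w(X,\varepsilon)$ satisfies:*

(i) *$w=0$ if $\varrho\le\rho_1$, and $\|w\|>1$ if $\varrho\ge\rho_2$.*

(ii) *If step 5 is executed, then $t\ge c_1\|H\|$, and the new iterate $X^+$ satisfies $\Delta(X^+-L)\le\eta_0\|X^+-L\|$.*

*Proof.* Choose $0<\rho_1<2^{-1/2}-\alpha^{-1/2}$. By (2.5), $\Psi(s,0)>0$ for all unit $s$ if $\rho\le\rho_1$. For $s=(1,1)/\sqrt2$, the value $\Psi(s,0)$ decreases to $-1/\sqrt2$ as $\rho\to\infty$. Hence we can choose $\rho_2$ such that $\kappa>0$ for all $\rho\ge\rho_2$.

By (2.6) and compactness, there is $c_0\in(0,1)$ such that $s_1,s_2\ge c_0$ whenever $\rho\le\bar\rho$, $\|s\|=1$ and $\Psi(s,0)\le0$. Set
$$c_1=\gamma c_0,\qquad\eta_0=\gamma c_0^2/16 .$$

We may assume $\varrho\to\rho$. Let $w'$ be the shortest vector in $\operatorname{conv}\{g^1,\dots,g^m\}$. By Proposition 3.5(iii), Lemma 2.4 applies to the vectors $g^i/(\omega\tau)$. It gives
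$$\|w'\|=(\kappa+o_e(1))\omega\tau,$$
and it shows that (i) holds for $w'$. If $w'=0$, then $w=0$. It remains to consider the event $w'\ne0$ in the case that the unit vector $s$ of Lemma 2.4(iii) exists. We shall show that $w=w'$ and that (ii) holds.

In this case $\rho>0$, so $u=H/\|H\|+o(1)$. Hence
$$\hat w:=\frac{w'}{\|w'\|}=s_1\frac H{\|H\|}+s_2\zeta+o_e(1).$$
Let $t=x\|H\|\in(0,1]$. Let $L+Y$ be either $X-t\hat w$ or any point within distance $t/d$ of $R_X(-t\hat w)$. By Lemma 3.4(iv),
$$\frac Y{\|H\|}=(1-xs_1)\frac H{\|H\|}-xs_2\zeta+x\,o_e(1).$$
Put
$$\phi(x)^2=(1-xs_1)^2+x^2s_2^2=(x-s_1)^2+s_2^2 .$$
Then $c_0\max(1,x)\le\phi(x)\le1+x$. Using Lemma 2.2, we obtain, uniformly in $t$ and $Y$,
$$\|Y\|=(1+o_e(1))\phi(x)\|H\|,\qquad\Delta(Y)\le\Big(\eta_0\frac{|1-xs_1|}{\phi(x)}+o_e(1)\Big)\|Y\|.\tag{3.10}$$

The right side of (3.3) is at most $2\sqrt{pn}\,\|Y\|$, and $p\to0$. Apply (2.2) and (3.3) to both $Y$ and $H$. Since $1/\omega<2$, we get w.o.p.
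$$f(L+Y)-f(X)\le\omega\sqrt n\,\|H\|\big((1+2\eta_0)\phi(x)-(1-2\eta_0)\big).$$
For $\gamma c_0<x\le c_0$ we have $\phi(x)^2=1-2xs_1+x^2\le1-\gamma c_0^2$. The last bracket is then at most $-\gamma c_0^2/4$. Therefore
$$f(L+Y)-f(X)\le-\tfrac14\omega\gamma c_0\,t\sqrt n\qquad\text{for }\gamma c_0\|H\|<t\le c_0\|H\|.\tag{3.11}$$

We use (3.11) twice. First take $L+Y=X-t\hat w$. Since $f$ is convex on $\mathbb R^n$, we get $\langle g^0,\hat w\rangle\ge\frac14\omega\gamma c_0\sqrt n$. This exceeds $\|w'\|$, which is $O(\tau)=o(\sqrt n)$ w.o.p. Thus adding $g^0$ to the hull does not change its shortest vector, and $w=w'$.

Next take $L+Y=R_X(-t\hat w)$. As $\|w\|=o(\sqrt n)$, every $t$ in the range of (3.11) passes the test in step 5. This range contains a power of $\gamma$, so the accepted step has $x\ge\gamma c_0$.

For the accepted step, $xs_2/\phi(x)\ge c_0x/(1+x)\ge\gamma c_0^2/2$. Hence
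$$\frac{|1-xs_1|}{\phi(x)}\le\sqrt{1-\gamma^2c_0^4/4}<1 .$$
This fixed gap absorbs the error term in (3.10), which proves (ii). □

*Proof of Theorem 3.2.* Put $\rho_3=\max(2K,\rho_2/\theta_\varepsilon)$ and apply Proposition 3.6 with $\bar\rho=2\rho_3$. Write $H_\ell=X_\ell-L$ and $\varrho_\ell=\sqrt d\|H_\ell\|/\varepsilon_\ell$. Call $X_\ell$ *regular* if $\Delta(H_\ell)\le\eta_0\|H_\ell\|$. By (2.2) and (3.3), regular iterates satisfy
$$\tfrac12\sqrt n\,\|H_\ell\|\le f(X_\ell)-f(L)\le\sqrt n\,\|H_\ell\|.\tag{3.12}$$

Every entry of $R_L(v)-A$ is a nonconstant analytic function of $v$ on the initial ball, so $X_0\in D$ almost surely. By Lemma 3.4(iv), $\varrho_0\le2K$. By the same lemma and Lemma 2.2 with $a=0$, the point $X_0$ is regular w.o.p.

Divide the run into stages, each ending with a successful iteration. Suppose for the moment that the conclusions of Proposition 3.6 hold whenever its hypotheses do. Consider a stage that begins at a regular point with $\varrho_\ell\le\rho_3$, and let $\delta$ be its tolerance.

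An unsuccessful iteration produces a regular point and decreases $f$ by at least $\beta c_1\delta\|H_\ell\|$. By (3.12), it multiplies $f-f(L)$ by at most $1-\beta c_1\delta/\sqrt n$. After $k$ such iterations, (3.12) gives
$$\varrho_{\ell+k}\le2\rho_3\big(1-\beta c_1\delta/\sqrt n\big)^k .$$
Hence the hypotheses of Proposition 3.6 persist throughout the stage. An iteration is successful once $\varrho_{\ell+k}\le\rho_1$, so the stage has at most $C\sqrt n/\delta$ iterations.

In the successful iteration we have $\|w\|<1$, and therefore $\varrho<\rho_2$. If the algorithm continues, the next stage begins at the same regular point with $\varrho\le\rho_2/\theta_\varepsilon\le\rho_3$.

Stage $k$ has tolerance $\delta_0\theta_\delta^k$, so the first $J$ stages take at most $B_J$ iterations. Throughout them $\varrho_\ell\le\bar\rho$, which is the asserted error bound. Finally, the conditional probability that a given iteration is the first to violate the conclusions of Proposition 3.6 is at most $e^{-cd}$. A union bound completes the proof. □

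## 4. Examples and comparison with numerical observations

**4.1. Data satisfying the assumptions.** Let $M=N$ and $\log N\ll r\ll N$, and let $U,V$ be Haar distributed. For a fixed unit vector $x$, the quantity $\frac Nr\|U^Tx\|^2$ differs from one by more than $\eta\in(0,1)$ with probability at most $2e^{-c\eta^2r}$. Applying this to the coordinate vectors and to their normalized pairwise sums and differences shows that (A1) holds with probability tending to one.

Assumption (A3) can always be achieved by scaling $L$. It holds without scaling if $r=o(\sqrt N)$, the entries of $L$ have mean square one, and $\Sigma$ has bounded condition number.

Conditions (A2) and (B) are trivial for $S=0$. If the outliers have independent symmetric signs, then
$$\mathbb E\|P_L\operatorname{sign}S\|^2=\sum_{j\in\Omega}(P_L)_{jj}\le2|\Omega|/\tau^2 .$$
For square matrices, the second part of (B) therefore holds with probability tending to one if $pr^2\to0$. The lower bounds in Theorem 3.1 need no condition on the signs or sizes of the outliers.

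**4.2. The unconstrained method.** Lemma 3.4 remains true if the variety is replaced by a balanced subspace and $A=L=0$. Hence both theorems also hold for unconstrained GS with normalized directions, applied to $x\mapsto\|Bx\|_1$ on $\mathbb R^d$, where the columns of $B$ form an orthonormal basis of such a subspace. The exponential running time thus occurs already for convex polyhedral functions. It is worth noting that the experiments in [4] used exactly $2d$ samples.

**4.3. Influence of the sample size.** The choice $m=d+1$ corresponds to $\alpha=1$. Equation (2.7) gives $\kappa_1\approx0.47$, so the stagnation level in Theorem 3.1 is about $0.38\sqrt{MN/d}$. The choice $m=3(d+1)$ lies above the threshold.

This agrees qualitatively with the observations in [11, Sec. 4.1.4]. The experiments there involve small matrices of norm about one, with dense noise or full-rank data. They are not instances of our asymptotic theorems, and we do not claim a quantitative prediction for them.

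## 5. Conclusion

We have shown that, under (A1)–(A3) and (B) and from random starting points near the solution, the running time of gradient sampling for robust low-rank approximation changes from exponential to polynomial at twice the dimension of the variety. Carathéodory's theorem ensures that $d+1$ gradients can certify stationarity, but in this setting independent sampling needs about $2d$ of them to find a certificate.

The lower bound concerns termination and the reduction of the sampling radius. It does not assert that the function values stay away from the minimum. The upper bound is local. It remains open whether the same threshold holds for bounded rank or a constant fraction of outliers, and whether a polynomial bound above the threshold holds for arbitrary starting points.
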